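# The Exact Value of Extra Information in Nonparametric Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen (1996) showed that a two-stage kernel smoother using an auxiliary variable $Y$ can estimate $E(Z\mid X)$ better than the Nadaraya–Watson estimator. We determine the best possible gain. For $X\in[0,1]$ and any integer order of smoothness in $x$, we find the exact local asymptotic minimax risks over all estimators, with and without $Y$, for pointwise and integrated squared error. The classes restrict two curvatures corresponding to those in Chen's bias formula. We assume fourth moments and some regularity and nondegeneracy conditions, but no Markov or additive structure and no smoothness in $y$. When the two curvatures vary proportionally, the ratio of the risks has a closed form. For integrated error we characterize when $Y$ gives no gain, and one data-driven estimator attains the minimax constant for all the classes simultaneously.

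## 1. INTRODUCTION

Suppose that $m(x)=E(Z\mid X=x)$ is to be estimated from $n$ independent copies of $(X,Y,Z)$. Chen [3] proposed to estimate $f(x,y)=E(Z\mid X=x,Y=y)$ first, and then to smooth the fitted values against $X$. He expanded the mean squared error of this two-stage smoother and compared it with that of the Nadaraya–Watson estimator.

A comparison of two particular estimators does not determine what $Y$ is worth, because either one might be improved. In this paper we compare the best estimator that uses $Y$ with the best one that does not, over the same class of distributions.

Multistage smoothers have been studied under a Markov structure by Chen [4] and Chen, Yang and Hafner [5], and under dimension reduction by Xie and Shao [20]. Xia and Wainwright [19] give risk bounds for related methods based on pseudo-responses. Exact minimax constants go back to Pinsker [18]; see Efromovich [6] for random design and Golubev [14] for local classes. The closest sharp results with auxiliary covariates are those of Efromovich [7, 8] and Horowitz, Klemelä and Mammen [15], which concern one component of an additive model. Armstrong and Kolesár [1] study optimal inference with covariates in Gaussian regression discontinuity models. In the present problem $f$ has no prescribed form, and the unknown law of $Y$ given $X$ is part of the estimand.

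Our starting point is that $Z-f(X,Y)$ and $f(X,Y)$ are uncorrelated given $X$. In effect, Chen's smoother applies a wider kernel to the first than to the second. We treat them as a bivariate response and let the data combine them, separately at each location and frequency.

Let $J=\lceil\log n\rceil$ and $N=2\lceil n^{2/3}\rceil+1$. Fix nested partitions $\mathcal A_k$ of the range of $Y$ that generate its $\sigma$-field, with at most $k$ sets in $\mathcal A_k$. Set aside $\lfloor n/J\rfloor$ observations as a pilot sample. Divide $[0,1]$ into $J$ equal intervals, and proceed as follows on each interval $I$.

1. For $y\in A\in\mathcal A_J$, let $g_I(y)$ be the average of the pilot responses with $(X,Y)\in I\times A$, each clipped at $\pm J^{1/4}$. Empty averages are zero.

2. For the remaining observations put $W=(Z-g_I(Y),\,g_I(Y))^T$. Divide $I$ into $N$ equal bins. Let $\mathbf W$ be the $N\times2$ matrix of the bin averages $\bar W_i$, and put
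$$\hat V=\frac1{2(N-1)}\sum_{i<N}(\bar W_{i+1}-\bar W_i)(\bar W_{i+1}-\bar W_i)^T .$$

3. Let $k_j=(1+1/J)^j$ for $j\ge0$. Let $E_j\subset\mathbb R^N$ be spanned by the polynomials in $i$ of degree at most $J$ and by $\cos(2\pi ki/N)$, $\sin(2\pi ki/N)$ for integers $0\le k\le k_j$. Let $Q_j$ be the orthogonal projection onto $E_j\ominus E_{j-1}$, where $E_{-1}=\{0\}$, and let $d_j$ be its rank. With $e=(1,1)^T$ and $G_j=\mathbf W^TQ_j\mathbf W$, put
$$\hat\ell_j=\begin{cases}e-d_jG_j^{-1}\hat Ve,&G_j\succ d_j\hat V/2,\\ e,&\text{otherwise.}\end{cases}$$

Here $\succ$ and $\succeq$ denote the usual ordering of symmetric matrices. The estimator $\hat m$ is constant on each bin. Its values are the entries of
$$\sum_jQ_j\mathbf W\hat\ell_j,\tag{1}$$
clipped at $\pm J$.

The ingredients of Step 3 are known. Blockwise shrinkage is due to Efromovich and Pinsker [9], the matrix rule to Efron and Morris [10], and polynomial-trigonometric regression to Eubank and Speckman [12]. Matsuda [17] proved that blockwise Efron–Morris shrinkage is sharply adaptive over multivariate Sobolev ellipsoids in a Gaussian sequence model. Our classes have a matrix-valued constraint, and our noise is non-Gaussian with unknown, varying covariance. The pointwise argument uses renormalization in the manner of Low [16].

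Section 2 states the results, and Section 3 compares them with Chen's. Section 4 is a summary. Section 5 contains the conditions and proofs.

## 2. ASYMPTOTIC MINIMAX RISKS WITH AND WITHOUT THE AUXILIARY VARIABLE

Let $p(x)$ be the density of $X$. Let $q(x,y)$ be the conditional density of $Y$ with respect to a probability measure $\nu$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\nu)$, and write $f(x)=f(x,\cdot)$, $q(x)=q(x,\cdot)$. As in [3], let
$$u(x)=\operatorname{Var}\{f(X,Y)\mid X=x\},\qquad w(x)=E\{\operatorname{Var}(Z\mid X,Y)\mid X=x\},\qquad\sigma^2=u+w.$$

Fix an integer $\alpha\ge1$ and put $\gamma=2\alpha/(2\alpha+1)$. Chen's case is $\alpha=2$. All derivatives of $f$ and $q$ are with respect to $x$. The *curvature vector* of a law $P$ is
$$s_P(x)=\big(a(x),\ m^{(\alpha)}(x)-a(x)\big)^T,\qquad a(x)=\langle f^{(\alpha)}(x),q(x)\rangle .$$
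For $\alpha=2$, the functions $m''$ and $a$ are Chen's $s_1/p$ and $s_2/p$, apart from terms containing only first derivatives.

Fix a law $P_0$, and put $\Delta_P=s_P-s_{P_0}$ and
$$\Sigma(x)=\operatorname{diag}\{w_0(x),u_0(x)\}/p_0(x),\qquad\tau(x)=w_0(x)/\sigma_0^2(x),\qquad v_\rho=(\rho,1-\rho)^T .$$
Let $\mathcal U(M,\delta)$ consist of the laws that satisfy conditions (C1) and (C2) of Section 5 with constant $M$, and for which
$$\sup_x\big\{|p-p_0|+|u-u_0|+|w-w_0|+\|f-f_0\|+\|q-q_0\|\big\}\le\delta .$$

We consider two problems.

* **Pointwise.** The loss is squared error at $x_0\in(0,1)$. The class consists of the $P\in\mathcal U(M,\delta)$ with $\operatorname{dist}(\Delta_P(x),C)\le\delta$ almost everywhere. Here $C=-C\subset\mathbb R^2$ is compact and convex.
* **Integrated.** The loss is integrated squared error on $[0,1]$. The class consists of the $P\in\mathcal U(M,\delta)$ with $\int_0^1\Delta_P\Delta_P^T\preceq S+\delta I_2$. The matrix $S\succeq0$ plays the role of Chen's $s_{11},s_{12},s_{22}$.

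Let $R_n(M,\delta)$ be the minimax risk over the class. We say that the *minimax constant* is $R$ if
$$\lim_{M\to\infty}\lim_{\delta\to0}\liminf_n n^\gamma R_n(M,\delta)=\lim_{M\to\infty}\lim_{\delta\to0}\limsup_n n^\gamma R_n(M,\delta)=R .$$
The constant *without $Y$* is defined over the same class, for estimators that use only the pairs $(X_i,Z_i)$. Our lower bounds hold even for estimators that know $P_0$.

For the pointwise problem, consider the Gaussian model
$$d\mathcal W(t)=\theta(t)\,dt+\Sigma^{1/2}dB(t),\quad t\in\mathbb R,\qquad\theta^{(\alpha)}(t)\in C\ \text{ a.e.},\tag{2}$$
with a constant matrix $\Sigma\succ0$ and standard Brownian motion $B$. Let $\Psi(C,\Sigma)$ be the minimax mean squared error for $e^T\theta(0)$. The same definition applies in one dimension with $e=1$. Put $\Psi_1=\Psi([-1,1],1)$.

**THEOREM 2.1.** *Let $P_0$ satisfy (C1)–(C4), and let $L=\max_{c\in C}e^Tc>0$.*

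(i) *The pointwise minimax constant is $\Psi(C,\Sigma(x_0))$. It is approached arbitrarily closely by estimators that depend on $P_0$ only through $\Sigma(x_0)$ and one vector in $\mathbb R^2$.*

(ii) *If (C5) also holds, the constant without $Y$ is*
$$\Psi_1L^{2(1-\gamma)}\{\sigma_0^2(x_0)/p_0(x_0)\}^\gamma,\qquad 0<\Psi_1<\infty .$$

The number $\Psi_1$ is not explicit, but it cancels in the next result.

**THEOREM 2.2.** *Assume (C1)–(C5), and let $C=\{tv_\rho:|t|\le L\}$ with $\rho\in\mathbb R$ and $L>0$. The ratio of the pointwise minimax constants with and without $Y$ is*
$$r^*=\Big\{1+\frac{(\rho-\tau)^2}{\tau(1-\tau)}\Big\}^{-\gamma},\qquad\tau=\tau(x_0).\tag{3}$$

*Remarks.* 1. The parameter $\rho$ corresponds to Chen's ratio $s_2/s_1$. By (3), $Y$ helps unless curvature and variance are divided between the two components in the same proportion.

2. Condition (C5) says that $f(X,Y)$ cannot be recovered from $(X,Z)$.

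We turn to integrated error. For $H\succ0$ define
$$D_H(x,t)=\min\{\ell^T\Sigma(x)\ell:\ (e-\ell)^TH^{-1}(e-\ell)\le t^{2\alpha}\},$$
$$\Phi(S)=\inf_{H\succ0}\Big\{\operatorname{tr}(HS)+\frac1\pi\int_0^1\!\!\int_0^\infty D_H(x,t)\,dt\,dx\Big\}.\tag{4}$$
Pinsker's constant is
$$\Phi_0(L,d)=\{(2\alpha+1)L^2\}^{1-\gamma}\Big\{\frac{\alpha d}{\pi(\alpha+1)}\Big\}^{\gamma}.$$
Let $\bar d=\int_0^1\sigma_0^2/p_0$. Let $\lambda$ be the probability measure on $[0,1]$ with density $\sigma_0^2/(\bar dp_0)$.

**THEOREM 2.3.** *Let $P_0$ satisfy (C1)–(C4), and let $L=(e^TSe)^{1/2}>0$.*

(i) *The integrated minimax constant is $\Phi(S)$. It is attained by the estimator (1), which does not depend on $\alpha$, $S$, $M$ or $P_0$.*

(ii) *If (C5) also holds, the constant without $Y$ is $\Phi_0(L,\bar d)$.*

**THEOREM 2.4.** *Under the assumptions of Theorem 2.3, $\Phi(S)\le\Phi_0(L,\bar d)$. Equality holds if and only if*
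$$S_{11}+S_{12}=L^2\int\tau\,d\lambda\qquad\text{and}\qquad S_{11}\ge L^2\int\tau^2\,d\lambda .\tag{5}$$
*If $S=L^2v_\rho v_\rho^T$, then*
$$\frac{\Phi(S)}{\Phi_0(L,\bar d)}=\Big[\int\Big\{1+\frac{(\rho-\tau)^2}{\tau(1-\tau)}\Big\}^{-1}d\lambda\Big]^\gamma.\tag{6}$$

*Remarks.* 3. Under (C1)–(C5), the asymptotic maximum risk of (1) never exceeds that of the best estimator without $Y$. It is strictly smaller for every $S$ outside a subset of one hyperplane.

4. Since $P_0$ belongs to every class, letting $S\to0$ shows that the integrated risk of (1) at $P_0$ itself is $o(n^{-\gamma})$. Such superefficiency is usual for adaptive smoothers [2]. It is the reason for measuring the value of $Y$ by maximum risks.

## 3. COMPARISON WITH THE TWO-STAGE SMOOTHER

Let $\alpha=2$. Table I gives values of (3).

**TABLE I.** The minimax ratio $r^*$

| | $\rho=-1$ | $\rho=0$ | $\rho=0.5$ | $\rho=1$ | $\rho=2$ |
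|---|---|---|---|---|---|
| $\tau=0.2$ | 0.158 | 0.837 | 0.700 | 0.276 | 0.087 |
| $\tau=0.5$ | 0.158 | 0.574 | 1 | 0.574 | 0.158 |
| $\tau=0.8$ | 0.087 | 0.276 | 0.700 | 0.837 | 0.158 |

Chen's ratio $r$ concerns two kernel estimators at a fixed law, so it has a different meaning. It depends, however, on the corresponding two numbers. For $\rho=s_2/s_1>0$, Theorem 2.2 of [3] reads
$$r^{5/2}=\inf_{\theta\ge0}\,(1+\rho\theta^2)\{1-\tau+\tau d(\theta)\}^2 .$$
Here $d(\theta)=\int L_\theta^2/\int K^2$, and $L_\theta$ is the convolution of the kernel $K$ with its rescaling by $\theta$.

Take the Epanechnikov kernel, which minimizes $\int K^2$ among symmetric densities of given variance [11]. Then $d(\theta)\ge(1+\theta^2)^{-1/2}$.

If $\rho\ge\tau$, Jensen's inequality gives $1-\tau+\tau d(\theta)\ge(1+\tau\theta^2)^{-1/2}$, and hence $r=1$. If $0<\rho<\tau$, Hölder's inequality and then Jensen's give
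$$r^{5/2}\ge\{\rho^{1/3}\tau^{2/3}+(1-\rho)^{1/3}(1-\tau)^{2/3}\}^3>\Big\{\frac{\rho^2}\tau+\frac{(1-\rho)^2}{1-\tau}\Big\}^{-2}=(r^*)^{5/2}.$$
Thus, for this kernel, $r^*<r$ whenever $\rho>0$ and $\rho\ne\tau$.

Three cases deserve mention.

* The value $\rho=1$ arises when $X$ and $Y$ are independent. Then $r^*=(w/\sigma^2)^{4/5}$, which can be arbitrarily small. The best ratio reported in [3] for this case is $0.945$, with the uniform kernel.
* The value $\rho=0$ arises under the Markov property. Then $r^*=(u/\sigma^2)^{4/5}$, which agrees with Theorem 2.2(iv) of [3].
* For $\rho<0$, Chen obtains a smaller order of error at a fixed law by cancelling biases. Since $r^*>0$, no estimator does this uniformly over our class, even when $\rho$ is known.

## 4. SUMMARY

For the classes considered, an auxiliary variable changes the minimax constant but not the rate. Theorems 2.1–2.4 determine that change exactly.

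The theory is local and asymptotic, and $X$ is one-dimensional. The estimator for integrated error is explicit and adaptive. The pointwise estimator requires $\alpha$, $C$ and four tuning constants, and it uses a nearly minimax rule for (2) that is not given in closed form.

Our conditions are not nested with those of [3]. We need no smoothness in $y$ and no derivatives of $p$, but we add fourth moments, an information bound on $q$, and continuity and nondegeneracy of the errors.

## 5. ASSUMPTIONS AND PROOFS

The range of $Y$ is any measurable space with a countably generated $\sigma$-field. The first two conditions, with a finite constant $M\ge1$, apply to all laws considered.

**(C1)** $M^{-1}\le p\le M$, $q\le M$, and $E(Z^4\mid X=x)\le M$.

**(C2)** The maps $x\mapsto f(x)$ and $x\mapsto q(x)$ belong to $W^{\alpha,\infty}([0,1];L^2(\nu))$. For $0\le j\le\alpha$ and almost every $x$,
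$$\|f^{(j)}(x)\|\le M,\qquad\int\{q^{(j)}(x)\}^2/q(x)\,d\nu\le M\qquad(0/0=0).$$

These imply $\|q^{(j)}\|\le M$. The remaining conditions concern only $P_0$.

**(C3)** The density $p_0$ is continuous, $u_0>0$ on $[0,1]$, and $f_0,q_0$ are $\alpha$ times continuously differentiable as maps into $L^2(\nu)$.

**(C4)** For each $y$, the law of $Z$ given $(X,Y)=(x,y)$ is continuous in $x$ in total variation. Uniformly in $(x,y)$, its variance is bounded away from zero and its fourth central moment is bounded.

**(C5)** $\kappa(x)=E_0[\operatorname{Var}_0\{f_0(X,Y)\mid X,Z\}\mid X=x]>0$ for every $x$.

Under (C1)–(C4), the law of $(Y,Z)$ given $x$ is continuous in total variation, and $\Sigma$ is continuous and positive definite.

For an example, let $X$ be uniform, $Y=g(X)+\epsilon_1$ and $Z=f_0(X,Y)+\epsilon_2$, with independent standard normal errors and $\nu=N(0,2)$. All five conditions hold if $g\in C^\alpha$, the derivatives of $f_0$ in $x$ of orders $0,\dots,\alpha$ are bounded and continuous in $x$, and $u_0>0$.

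*Conventions.* Put $h=n^{-1/(2\alpha+1)}$, so that $h^{2\alpha}=1/(nh)=n^{-\gamma}$. The symbol $\Lambda$ denotes a constant times a fixed power of $J$, and may change from line to line. We write $|\cdot|$ for Euclidean and Frobenius norms.

For upper bounds it suffices to fix $M$ and treat an arbitrary sequence $P=P_n$ in the class with $\delta=\delta_n\to0$. The $o(1)$ terms are then nonrandom and uniform over intervals and bins.

All upper bound arguments also apply to the scalar response $W=Z$. In that case $e=1$, and $\Sigma$ and $\Delta_P$ are replaced by $\sigma_0^2/p_0$ and $m^{(\alpha)}-m_0^{(\alpha)}$.

For lower bounds write $\operatorname{mmse}(U\mid D)=E|U-E(U\mid D)|^2$, where $U$ may take values in a Hilbert space. We use the following fact.

$(*)$ If $U_j\to U$ in $L^2$ and the law of $(U,D_j)$ tends to that of $(U,D)$ in total variation, then $\operatorname{mmse}(U_j\mid D_j)\to\operatorname{mmse}(U\mid D)$.

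Indeed, $\operatorname{mmse}^{1/2}$ is 1-Lipschitz in $U\in L^2$. This reduces the claim to a fixed bounded $U$, where it is immediate.

**LEMMA 5.1.** *There is a continuous $\mu_*:[0,1]\to\mathbb R^2$, determined by $P_0$ and $\alpha$, with the following property. Let $I$ have length $1/J$ and midpoint $x_I$. Condition on the pilot sample and all the $X_i$. Outside an event of probability at most $\Lambda/n$, the following hold.*

(a) *The function $\mu(x)=E(W\mid X=x)$ is $\Lambda$-Lipschitz on $I$, $e^T\mu=m$, and*
$$\mu^{(\alpha)}=\Delta_P+\mu_*(x_I)+o(1)\quad\text{a.e. on }I.\tag{7}$$

(b) *The $\bar W_i$ are independent, and $|E\bar W_i-\mu(x)|\le\Lambda n^{-2/3}$ throughout bin $i$. Their covariances are $(JN/n)\{\Sigma(x_I)+o(1)\}$, and their fourth central moments are at most $\Lambda(JN/n)^2$.*

*Proof.* Write $g=g_I$ and $K=J^{1/4}$. A superscript $K$ denotes clipping at $\pm K$, and $\|\cdot\|_x$ is the norm of $L^2(q(x)\nu)$.

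On $A\in\mathcal A_J$ let $\bar g=E(Z^K\mid X\in I,Y\in A)$. If $I\times A$ contains $k$ pilot points, the mean squared error of $g$ for $\bar g$ there is at most $2K^2/(k+1)$. Averaging over the binomial counts gives
$$E\|g-\bar g\|^2_{L^2(P(\cdot\mid X\in I))}\le\frac{2K^2J}{\lfloor n/J\rfloor P(X\in I)}\le\frac\Lambda n .$$
So this norm is at most $1/J$ outside an event of probability at most $\Lambda/n$.

In the same norm, the distance from $\bar g$ to $f$ is at most $M^{1/2}/K$ plus the distance from $f$ to the $\mathcal A_J$-measurable functions of $y$. The latter distance is $o(1)$. Indeed, $\|f(x)-f_0(x_I)\|\le\delta_n+M/J$ on $I$, and conditional expectation given $\mathcal A_J$ converges to the identity uniformly on the compact set $\{f_0(x)\}\subset L^2(\nu)$.

Hence $\|g-f(x')\|_{x'}=o(1)$ for some $x'\in I$. For every $x\in I$,
$$\|g-f^K(x)\|_x^2\le\|g-f(x)\|_{x'}^2+4K^2M/J,$$
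$$\|f(x)-f(x')\|_{x'}\le M^{3/2}/J,\qquad\|f(x)-f^K(x)\|_x\le M^{1/2}/K .$$
It follows that
$$\sup_{x\in I}\|g-f(x)\|_x=o(1).\tag{8}$$

Now $\mu=(m-\langle g,q\rangle,\langle g,q\rangle)^T$, which is $\Lambda$-Lipschitz. By (8), (C2) and the Cauchy–Schwarz inequality, $\langle g-f,q^{(\alpha)}\rangle=o(1)$. Leibniz's rule gives
$$\mu^{(\alpha)}=s_P+(c_P,-c_P)^T+o(1),\qquad c_P=\sum_{0<j<\alpha}\binom\alpha j\langle f^{(j)},q^{(\alpha-j)}\rangle .$$
The differences $f-f_0$ and $q-q_0$ tend to zero uniformly and have bounded derivatives of order $\alpha$. By interpolation, their derivatives of lower order tend to zero uniformly. Thus $c_P=c_{P_0}+o(1)$, and (7) holds with $\mu_*=s_{P_0}+(c_{P_0},-c_{P_0})^T$.

By (8), $\operatorname{Cov}(W\mid X=x)=\operatorname{diag}(w,u)+o(1)$. Also $E(|W|^4\mid X=x)\le\Lambda$. By Chernoff's bound, all bin counts equal $np_0(x_I)(1+o(1))/(JN)$ outside an event of probability $O(1/n)$. This proves (b). ∎

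Our estimators are clipped at $\pm J$, and $m$ is bounded. The exceptional events therefore contribute at most $\Lambda/n=o(n^{-\gamma})$ to the risk. Elsewhere, for large $n$, clipping can only reduce the loss. In the upper bounds we work conditionally, off these events.

**LEMMA 5.2.** *Let $\Theta=E\mathbf W$. For each $j$ and each nonrandom $\ell$,*
$$E|Q_j\mathbf W\hat\ell_j-Q_j\Theta e|^2\le|Q_j\Theta(e-\ell)|^2+\frac{JN}n\big\{(1+o(1))\,d_j\,\ell^T\Sigma(x_I)\ell+\Lambda\big\}.$$

*Proof.* Divide $\mathbf W$ by $(JN/n)^{1/2}$, drop the index $j$, and assume $d\ge1$. Let $\Xi=\mathbf W-\Theta$. Let $V_i$ be the covariances of its rows, and let $V$ be their average. Their eigenvalues are bounded above and away from zero.

The summands of $\hat V$ are 1-dependent, so Lemma 5.1 gives $E|\hat V-V|^2\le\Lambda/N$.

The projection onto $E_j$ is the sum of a trigonometric projection, whose diagonal is constant, and a projection of rank at most $J$. Hence $\sum_i|Q_{ii}-d/N|\le4J$ and $E\,\Xi^TQ\Xi=dV+O(J)$. Each entry of $\Xi^TQ\Xi$ has variance at most $\Lambda\sum_{i,k}Q_{ik}^2=\Lambda d$.

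Let $Q'$ project onto the column space of $Q\Theta$. Its rank is at most two, so $E|Q'\Xi|^4\le\Lambda$. Consequently
$$\Upsilon=|\Xi^TQ\Xi-dV|+|Q'\Xi|^2+d|\hat V-V|\qquad\text{satisfies}\qquad E\Upsilon^2\le\Lambda d .$$

Put $\mathcal L(\ell)=|Q\mathbf W\ell-Q\Theta e|^2$. Since $(Q-Q')\Theta=0$,
$$G\succeq\Xi^T(Q-Q')\Xi\succeq dV-\Upsilon I_2 .$$
Choose a small constant $c>0$. On $\{\Upsilon\le cd\}$ we then have $G\succ d\hat V/2$ and $G\succeq cdI_2$. The quadratic $\mathcal L$ is minimized at $e-G^{-1}\mathbf W^TQ\Xi e$, so on this event
$$\mathcal L(\hat\ell)-\min\mathcal L=|G^{-1/2}(\mathbf W^TQ\Xi-d\hat V)e|^2 .$$
Write $\mathbf W^TQ\Xi=(\mathbf W^TQ)Q'\Xi+\Xi^T(Q-Q')\Xi$. The matrix $G^{-1/2}\mathbf W^TQ$ has operator norm one. The last display is therefore $O(|Q'\Xi|^2+\Upsilon^2/d)$, which has expectation at most $\Lambda$.

Next, $G\succ d\hat V/2$ implies $d\hat VG^{-1}\hat V\preceq2\hat V$. So in all cases
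$$\mathcal L(\hat\ell)\le2|Q\Xi e|^2+4d\,e^T\hat Ve=O(d+\Upsilon).$$
On $\{\Upsilon>cd\}$ this is $O(\Upsilon^2/d)$.

Thus $E\mathcal L(\hat\ell)\le E\mathcal L(\ell)+\Lambda$. Finally, $E\mathcal L(\ell)=|Q\Theta(e-\ell)|^2+\sum_iQ_{ii}\ell^TV_i\ell$. ∎

**LEMMA 5.3.** *Let $x_0\in[0,1]$ and $\eta>0$. There are a neighbourhood $O$ of $x_0$ in $[0,1]$ and a bounded $\mathbb R^2$-valued function $\psi(x,y,z)$, with $E_0(\psi\mid X)=0$, such that the following hold.*

(a) *Suppose that $\theta_n$ is supported in $O$, that $|\theta_n^{(\alpha)}|\le A$, and that $\theta_n^{(j)}\to0$ uniformly for $j<\alpha$. Define $dP_n=\{1+\theta_n(X)^T\psi\}\,dP_0$. Then*
$$m=m_0+e^T\theta_n,\qquad\Delta_{P_n}=\theta_n^{(\alpha)}+o(1)\ \text{ uniformly}.$$
*For every $\delta>0$, eventually $P_n\in\mathcal U(M,\delta)$, with $M$ depending only on $\alpha$, $A$, $\psi$ and $P_0$.*

(b) *On $O$, $\ p_0(x)E_0(\psi\psi^T\mid X=x)\preceq(1+\eta)\Sigma(x)^{-1}$.*

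*Under (C5), given $v$ with $e^Tv=1$, one may instead choose $\psi$ to satisfy (a) and*

(b′) *on $O$, $\ E_0[\{E_0(v^T\psi\mid X,Z)\}^2\mid X=x]\le(1+\eta)/\sigma_0^2(x)$.*

*Proof.* Put $\epsilon=Z-f_0(X,Y)$ and $\zeta=(\epsilon,\ f_0(X,Y)-m_0(X))^T$. We first work conditionally on $X=x_0$.

For (b), take $\psi^*=(\zeta_1/w_0,\ \zeta_2/u_0)^T$. For (b′), put $\xi=\epsilon-E_0(\epsilon\mid X,Z)$ and take
$$\psi^*=\frac{Z-m_0}{\sigma_0^2}\,e+\frac\xi\kappa\,(1-\tau,\,-\tau)^T .$$
In both cases $E_0\zeta\psi^{*T}=I_2$. In the second case this follows from $E_0\zeta(Z-m_0)=(w_0,u_0)^T$ and $E_0\zeta\xi=(\kappa,-\kappa)^T$. Moreover (b) or (b′), respectively, holds at $x_0$ with equality and $\eta=0$.

We now modify $\psi^*$ to make it bounded, with conditional moments that are smooth in $x$. Let $\psi^\circ(y,z)$ be bounded, centred and close to $\psi^*$ in $L^2(P_0(\cdot\mid x_0))$. Put
$$r_1(x,y)=E_0(\psi^\circ\mid x,y),\qquad r_2(x,y)=E_0(\epsilon\psi^\circ\mid x,y),\qquad c(x)=\langle r_1(x_0,\cdot),q_0(x)\rangle .$$
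By (C4), $r_1$ and $r_2$ are bounded and continuous in $x$. Also $c(x_0)=0$.

Clip $\epsilon$ at a large level, then centre and normalize it. By (C4), this gives a bounded $\tilde\epsilon$ with $E_0(\tilde\epsilon\mid x,y)=0$ and $E_0(\epsilon\tilde\epsilon\mid x,y)=1$. Define
$$\psi^1=\psi^\circ+\{r_1(x_0,y)-r_1(x,y)-c(x)\}+\{r_2(x_0,y)-r_2(x,y)\}\tilde\epsilon .$$
Then
$$E_0(\psi^1\mid x,y)=r_1(x_0,y)-c(x),\qquad E_0(\epsilon\psi^1\mid x,y)=r_2(x_0,y),$$
and $E_0(|\psi^1-\psi^\circ|^2\mid x)\to0$ as $x\to x_0$.

By these formulas and (C3), the matrix $G(x)=E_0(\zeta\psi^{1T}\mid x)$ is of class $C^\alpha$. It is close to $I_2$ near $x_0$. Put $\psi=G(x)^{-T}\psi^1$ on a small neighbourhood $O$, and $\psi=0$ elsewhere. Then $E_0(\psi\mid X)=0$ and
$$E_0(\zeta\psi^T\mid x)=I_2\quad\text{on }O.\tag{9}$$

For $\psi^\circ$, the left sides of (b) and (b′) are continuous in $x$, by continuity in total variation. For (b′) this follows by writing the left side as
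$$\sup_{|\varphi|\le\sup|v^T\psi^\circ|}E_0\{2\varphi(Z)v^T\psi^\circ-\varphi(Z)^2\mid x\}.$$
Conditional expectation is an $L^2$ contraction. Hence the required bound holds for $\psi$ once $\psi^\circ$ is close enough to $\psi^*$ and $O$ is small enough.

It remains to prove (a). On $O$, the functions $R_1=E_0(\psi\mid x,y)$ and $R_2=E_0(\epsilon\psi\mid x,y)$ have uniformly bounded $x$-derivatives up to order $\alpha$. Under $P_n$,
$$p=p_0,\qquad q=q_0(1+\theta_n^TR_1),\qquad f=f_0+\frac{\theta_n^TR_2}{1+\theta_n^TR_1}.$$
These formulas, and the uniform convergence of $dP_n/dP_0$ to one, give $P_n\in\mathcal U(M,\delta)$ for large $n$. They also give $f^{(\alpha)}-f_0^{(\alpha)}=R_2^T\theta_n^{(\alpha)}+o(1)$.

By (9), $a-a_0$ is therefore the first coordinate of $\theta_n^{(\alpha)}$, up to $o(1)$. Finally, $Z-m_0=e^T\zeta$ and (9) give $m-m_0=e^T\theta_n$. ∎

Lemma 5.3 supplies three submodels. In the last two we take $\theta_n=v\vartheta_n$, with $e^Tv=1$ and $\vartheta_n$ scalar.

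| Submodel | Data | Score | Noise covariance |
|---|---|---|---|
| full | $(X,Y,Z)$ | $\psi$ | $\Sigma$ |
| directional | $(X,Y,Z)$ | $v^T\psi$ | $(v^T\Sigma^{-1}v)^{-1}$ |
| reduced | $(X,Z)$ | $E_0(v^T\psi\mid X,Z)$ | $\sigma_0^2/p_0$ |

In the lower bounds we use the notation of the full submodel for all three, with $e=1$ in the scalar cases. Then (b) holds in each. Lemmas 5.4–5.6 apply in dimensions one and two.

**LEMMA 5.4.** *Let $\theta$ have a prior supported on finitely many bounded functions of compact support. Let $x_n\to x$, and suppose that the functions $\theta_n=h^\alpha\theta((\cdot-x_n)/h)$ are supported in $O$. For any function $U$ of $\theta$,*
$$\liminf_n\operatorname{mmse}(U\mid\text{sample})\ge\operatorname{mmse}(U\mid\mathcal W),$$
*where $\mathcal W$ has drift $\theta$ and noise covariance $\Sigma(x)/(1+\eta)$.*

*Proof.* Let $\mathcal I(x)=p_0(x)E_0(\psi\psi^T\mid x)$. From any subsequence, extract a further one along which $\mathcal I(x_n+h\,\cdot)$ converges weak-* on the supports. The limit satisfies $\mathcal I_\infty\preceq(1+\eta)\Sigma(x)^{-1}$.

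The variables $\theta_n(X_i)^T\psi_i$ are centred under $P_0$ and are $O(h^\alpha)$. Since $nh^{2\alpha+1}=1$, the sums corresponding to $\theta$ and $\tilde\theta$ have limiting covariance $\int\theta^T\mathcal I_\infty\tilde\theta$. By Taylor's formula and Lindeberg's theorem, the likelihood ratios converge jointly in law to those of
$$\mathcal I_\infty^{1/2}\theta\,dt+dB.$$
The limits have mean one, so the likelihood ratios are uniformly integrable.

The Bayes risk is the null expectation of a continuous function of these ratios with linear growth. It therefore converges. The limiting observation can be generated from $\mathcal W$ by a linear transformation and the addition of independent noise, so its Bayes risk is at least that of $\mathcal W$. ∎

To describe estimators for (2), choose $\varphi_0\in C_c^\infty$ with $\int\varphi_0=1$ and $\int t^j\varphi_0=0$ for $0<j<\alpha$. Let $\varphi_1,\varphi_2,\dots$ be dense among the vector-valued test functions. Put
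$$T_0=\int\varphi_0\,e^Td\mathcal W,\qquad T_i=\int(\varphi_i^{(\alpha)})^Td\mathcal W\quad(i\ge1).$$

**LEMMA 5.5.** *Let $\eta,\delta>0$.*

(a) *Some estimator $T_0+F(T_1,\dots,T_k)$, with $F$ bounded and Lipschitz, has maximum risk at most $\Psi(C,\Sigma)+\eta$ in (2).*

(b) *There is a prior on finitely many compactly supported $\theta$, with $\operatorname{dist}(\theta^{(\alpha)},C)\le\delta$ a.e., whose Bayes risk is at least $\Psi(C,\Sigma)-\eta$.*

*Proof.* Put $U=e^T\theta(0)-T_0$ and $T=(T_1,T_2,\dots)$. The law of $(U,T)$ is Gaussian with fixed covariance. Its means depend only on $g=\theta^{(\alpha)}$. They are continuous on the weak-* compact metrizable set $\mathcal G$ of $C$-valued functions.

Let $R^*=\inf_F\sup_gE_g(U-F)^2$, where $F$ ranges over bounded Lipschitz functions of finitely many coordinates of $T$. Clearly $\Psi\le R^*<\infty$.

Fan's theorem [13] permits the exchange of infimum and maximum for a function that is convex in one variable and continuous and concave on a compact convex set in the other. Apply it to $F$ and to priors on $\mathcal G$. The functions $F$ are dense in the $L^2$ space of $T$. We obtain a prior on $\mathcal G$ with $\operatorname{mmse}(U\mid T)=R^*$.

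Draw $g$ from this prior and integrate it $\alpha$ times from zero. Add an independent polynomial of degree less than $\alpha$, whose coefficient vector $\beta$ is uniform on a centred cube of side $b$. This defines a prior for $\theta$.

Let $A$ be the vector of integrals against $d\mathcal W$ of test functions dual to these monomials. A test function that annihilates the monomials is the $\alpha$th derivative of a test function. Hence $(A,T)$ determines $\mathcal W$, and the Bayes risk equals $\operatorname{mmse}(U\mid A,T)$.

Now $A=\beta+A'$, where $(A',U,T)$ is independent of $\beta$ and its law does not depend on $b$. As $b\to\infty$, the law of $(U,T,A/b)$ therefore converges in total variation to one whose last component is independent of the others. By $(*)$, the Bayes risk tends to $R^*$. Hence $\Psi=R^*$, which proves (a).

For (b), fix $b$ large. On the support of the prior, $|\theta^{(\alpha-j)}(t)|=O((1+|t|)^j)$ uniformly. Let $0\le\chi\le1$ be smooth, equal to one on $(-\infty,1/2]$ and zero on $[1,\infty)$. Put $\chi_R(t)=\chi(\log|t|/\log R)$.

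For $j\ge1$, the derivative $\chi_R^{(j)}$ is $O(|t|^{-j}/\log R)$ and vanishes for $|t|<R^{1/2}$. Thus
$$(\chi_R\theta)^{(\alpha)}=\chi_Rg+O(1/\log R),\qquad\chi_Rg\in C.$$
Replacing $\theta$ by $\chi_R\theta$ leaves the estimand unchanged. It cannot reduce the Bayes risk, since the new observation is $\chi_R\,d\mathcal W$ plus independent noise. Fix $R$ large enough that the remainder is at most $\delta$.

The functions $\chi_R\theta$ form a totally bounded set in the supremum norm. Round each to a finite net of this set. By $(*)$, the Bayes risk changes arbitrarily little when the net is fine. ∎

For $\Gamma\succeq0$ put
$$b(\Gamma,\Sigma)=\min_\ell\{(e-\ell)^T\Gamma(e-\ell)+\ell^T\Sigma\ell\}.$$
This is the posterior variance of $e^T\beta$ when $\beta\sim N(0,\Gamma)$ is observed with $N(0,\Sigma)$ noise. For a step function $\Gamma(x,t)\succeq0$ of bounded support in $[0,1]\times(0,\infty)$, define
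$$\mathcal B(\Gamma)=\frac1\pi\iint b(\Gamma(x,t),\Sigma(x))\,dt\,dx,\qquad\mathcal S(\Gamma)=\frac1\pi\iint t^{2\alpha}\Gamma(x,t)\,dt\,dx .$$

**LEMMA 5.6.** *If $S\succ0$, then $\sup\{\mathcal B(\Gamma):\mathcal S(\Gamma)\preceq S\}=\Phi(S)$.*

*Proof.* For $H\succ0$ and $t>0$ we first show that
$$\max_{\Gamma\succeq0}\{b(\Gamma,\Sigma(x))-t^{2\alpha}\operatorname{tr}(H\Gamma)\}=D_H(x,t).\tag{10}$$
Let $\ell$ attain $D_H$ and put $r=e-\ell$. Then $rr^T\preceq t^{2\alpha}H$, which gives "$\le$".

If $\ell=0$, equality holds at $\Gamma=0$. Otherwise $r^TH^{-1}r=t^{2\alpha}$ and $\Sigma\ell=cH^{-1}r$ for some $c>0$. Take $\Gamma=ct^{-2\alpha}H^{-1}rr^TH^{-1}$. Then $\Gamma r=\Sigma\ell$, so $\ell$ also attains $b(\Gamma,\Sigma)$. Moreover $r^T\Gamma r=t^{2\alpha}\operatorname{tr}(H\Gamma)$. This proves (10).

Let $V(S)$ be the supremum in the lemma. By (10), $V\le\Phi$. The function $V$ is finite, concave and nondecreasing on the positive semidefinite cone. At the interior point $S$ it therefore has a supergradient $H\succeq0$. For $\eta>0$ and every step function $\Gamma$,
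$$\mathcal B(\Gamma)-\operatorname{tr}\{(H+\eta I)\mathcal S(\Gamma)\}\le V(S)-\operatorname{tr}(HS).$$

By continuity, a maximizer in (10) at one point $(x,t)$ is nearly a maximizer at nearby points. Also $D_{H+\eta I}$ is bounded and has bounded support. So the supremum of the left side over step functions is $\pi^{-1}\iint D_{H+\eta I}$. Thus $V(S)\ge\Phi(S)-\eta\operatorname{tr}S$. Let $\eta\to0$. ∎

### Proof of Theorem 2.1

Rescaling time and amplitude in (2) gives
$$\Psi(aC,b\Sigma)=a^{2(1-\gamma)}b^\gamma\,\Psi(C,\Sigma),\qquad a,b>0.\tag{11}$$
The estimator $T_0$ shows that $\Psi_1<\infty$. A prior on $0$ and one compactly supported $\theta$ with $\theta(0)\ne0$ shows that $\Psi_1>0$.

*Upper bound.* Apply Lemma 5.1 with $x_I=x_0$, and let $\bar W(x)$ be the step function of bin averages. Take $F$ from Lemma 5.5(a). Define $T_0^n,\dots,T_k^n$ by replacing $d\mathcal W(t)$ with
$$\{h^{-\alpha}\bar W(x_0+ht)-\mu_*(x_0)t^\alpha/\alpha!\}\,dt .$$
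Estimate $m(x_0)$ by $h^\alpha\{T_0^n+F(T_1^n,\dots,T_k^n)\}$, clipped at $\pm J$.

Put $\theta(t)=h^{-\alpha}\mu(x_0+ht)-\mu_*(x_0)t^\alpha/\alpha!$, so that $h^\alpha e^T\theta(0)=m(x_0)$. By (7), on the supports of the test functions $\theta^{(\alpha)}$ is within $o(1)$ of some $g_n\in\mathcal G$. The error caused by binning is at most $\Lambda h^{-\alpha}n^{-2/3}=o(1)$. Hence the mean of
$$(e^T\theta(0)-T_0^n,\ T_1^n,\dots,T_k^n)$$
is bounded, and is within $o(1)$ of the mean of $(U,T_1,\dots,T_k)$ under $g_n$.

On the $t$-scale the bins have width $1/(JNh)=O(n^{-1/3})$. By Lemma 5.1(b) and $nh^{2\alpha+1}=1$, the covariance of this vector converges to that in (2). Its fourth moments are bounded, and the Lyapunov sum of fourth moments is at most $\Lambda/(JNh)\to0$.

The central limit theorem now shows that the risk, multiplied by $n^\gamma$, is at most
$$E_{g_n}(U-F)^2+o(1)\le\Psi(C,\Sigma(x_0))+\eta+o(1).$$
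The scalar version, with (11), gives the upper bound in (ii).

*Lower bound.* Fix $\eta$ and the full submodel at $x_0$. For $\delta\le1$, take the prior of Lemma 5.5(b) with tolerance $\delta/2$ and covariance $\Sigma(x_0)/(1+\eta)$. Put $\theta_n=h^\alpha\theta((\cdot-x_0)/h)$.

By Lemma 5.3, the resulting laws eventually lie in the pointwise class, for an $M$ that does not depend on $\delta$. Also $m(x_0)=m_0(x_0)+h^\alpha e^T\theta(0)$. By Lemma 5.4 and (11),
$$\liminf_n n^\gamma R_n(M,\delta)\ge(1+\eta)^{-\gamma}\Psi(C,\Sigma(x_0))-\eta .$$
Since $\eta$ is arbitrary, (i) follows.

For (ii), choose $v$ with $e^Tv=1$ and $Lv\in C$. Then $tv\in C$ for $|t|\le L$. The same argument applies in the reduced submodel with the constraint set $[-L,L]$ and tolerance $\delta/(2|v|)$. ∎

### Proof of Theorem 2.2

Write $v=v_\rho$ and $\Sigma=\Sigma(x_0)$. Choose $v_\perp\ne0$ orthogonal to $v$. The processes
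$$\mathcal W_1=\frac{v^T\Sigma^{-1}\mathcal W}{v^T\Sigma^{-1}v},\qquad\mathcal W_2=v_\perp^T\mathcal W$$
have independent noises and together determine $\mathcal W$.

Their drifts $\theta_1,\theta_2$ vary independently of each other. The first is restricted only by $|\theta_1^{(\alpha)}|\le L$, and the second is a polynomial of degree less than $\alpha$. The estimand is $\theta_1(0)$ plus a fixed multiple of $\theta_2(0)$.

Since $\mathcal W_2$ is observed on all of $\mathbb R$, the value $\theta_2(0)$ is known exactly: it is the almost sure limit of $2^{-k}\int\varphi_0(2^{-k}t)\,d\mathcal W_2$. So the problem is the scalar one for $\mathcal W_1$, and
$$\Psi(C,\Sigma)=\Psi_1L^{2(1-\gamma)}(v^T\Sigma^{-1}v)^{-\gamma}.$$
Formula (3) follows from Theorem 2.1 and the identity
$$v_\rho^T\Sigma^{-1}v_\rho=\frac{p_0}{\sigma_0^2}\Big\{1+\frac{(\rho-\tau)^2}{\tau(1-\tau)}\Big\}.\qquad∎\tag{12}$$

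### Proof of Theorem 2.3

*Evaluation in rank one.* Elementary calculus gives
$$\min_{c>0}\Big\{L^2c^2+\frac d\pi\int_0^\infty(1-ct^\alpha)_+^2\,dt\Big\}=\Phi_0(L,d).\tag{13}$$
So the scalar version of (4) is $\Phi_0(L,\int\Sigma)$.

For $e^Tv=1$, two applications of the Cauchy–Schwarz inequality give
$$D_H(x,t)\ge\frac{\{1-(v^THv)^{1/2}t^\alpha\}_+^2}{v^T\Sigma(x)^{-1}v}.\tag{14}$$
Take $H=c^2ee^T+Kv_\perp v_\perp^T$ and let $K\to\infty$. The constraint sets increase to a dense subset of the strip $|v^T(e-\ell)|\le ct^\alpha$, so (14) becomes an equality in the limit. By dominated convergence,
$$\Phi(L^2vv^T)=\Phi_0\Big(L,\int_0^1(v^T\Sigma^{-1}v)^{-1}dx\Big).\tag{15}$$

*Upper bound.* Fix $H\succ0$ and an interval $I$. Let $\Theta^\circ$ be the matrix of Lebesgue averages of $\mu$ over the bins. Put
$$B_j=\Theta^{\circ T}Q_j\Theta^\circ/(JN),\qquad t_j=2\pi Jk_jh .$$
We claim that, for $J\ge\alpha$,
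$$\sum_{j\ge1}t_{j-1}^{2\alpha}B_j\preceq h^{2\alpha}\int_I\{\mu^{(\alpha)}-\mu_*(x_I)\}\{\mu^{(\alpha)}-\mu_*(x_I)\}^T .\tag{16}$$

Fix a vector $z$. Subtract from $z^T\mu$ a polynomial of degree at most $\alpha$, chosen so that the derivatives of orders $0,\dots,\alpha-1$ of the remainder $y$ agree at the endpoints of $I$. Then $y^{(\alpha)}$ is $z^T\mu^{(\alpha)}$ minus its mean. Let $y_k$ be the orthonormal Fourier coefficients of $y$ on $I$.

Averaging over bins is a contraction of $L^2(I)$. It maps polynomials of degree at most $J$, and trigonometric polynomials of degree at most $k_j$, into $E_j$. Therefore
$$\sum_{i>j}z^TB_iz\le\sum_{|k|>k_j}|y_k|^2 .$$
Summation by parts and Parseval's identity give
$$\sum_{j\ge1}t_{j-1}^{2\alpha}z^TB_jz\le h^{2\alpha}\sum_k(2\pi J|k|)^{2\alpha}|y_k|^2=h^{2\alpha}\int_I(y^{(\alpha)})^2 .$$
The mean is the best constant approximation in $L^2(I)$, so (16) follows.

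Let $\ell_0=e$, and for $j\ge1$ let $\ell_j$ attain $D_H(x_I,t_{j-1})$. These vectors are uniformly bounded. There are at most $\Lambda$ nonzero blocks, and $d_0\le\Lambda$.

By Lemma 5.1(b), replacing $\Theta$ by $\Theta^\circ$, or $\Theta e$ by $m$, changes the relevant $L^2$ norms by at most $\Lambda n^{-2/3}$. Hence Lemma 5.2 gives
$$E\int_I(\hat m-m)^2\le(1+o(1))\sum_{j\ge1}\Big\{(e-\ell_j)^TB_j(e-\ell_j)+\frac{d_j}nD_H(x_I,t_{j-1})\Big\}+\frac\Lambda n .$$

The first term in braces is at most $t_{j-1}^{2\alpha}\operatorname{tr}(HB_j)$. By (16) and (7), its sum over $j$ and $I$ is at most $n^{-\gamma}\{\operatorname{tr}(HS)+o(1)\}$.

For the second term, $d_j\le(t_j-t_{j-1})/(\pi Jh)+J+2$. The function $D_H$ is bounded and nonincreasing in $t$, and $t_j/t_{j-1}=1+1/J$. So the sum over $j$ is at most
$$\frac{1+1/J}{\pi Jnh}\int_0^\infty D_H(x_I,t)\,dt+\frac\Lambda n .$$
Summing over $I$ gives a Riemann sum in $x$. Taking the infimum over $H$ proves the upper bound in (i). The scalar version and (13) prove the upper bound in (ii).

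*Lower bound.* For (ii), put $v=Se/L^2$. Then $e^Tv=1$ and $L^2vv^T\preceq S$, so we use the reduced submodel with the scalar constraint $L^2$. For (i) with singular $S$, we have $S=L^2vv^T$, and by (15) we may use the directional submodel. It therefore suffices to treat $S\succ0$ in dimension one or two.

Fix $0<\eta<1$. By Lemma 5.6, choose $\Gamma$ with $\mathcal S(\Gamma)\preceq S$ and $\mathcal B(\Gamma)\ge\Phi(S)-\eta$. Divide $[0,1]$ into finitely many intervals, on each of which $\Gamma$ does not depend on $x$ and one submodel of Lemma 5.3 is available. Choose $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\int\chi^2=1-\eta$.

For $R>0$, put $\omega_k=2\pi k/R$ and define on $[0,R]$
$$\vartheta(t)=(2/R)^{1/2}\sum_{k\ge1}(\beta_k\cos\omega_kt+\beta_k'\sin\omega_kt),\qquad\theta(t)=\chi(t/R)\vartheta(t).$$
The coefficients are independent, and $\beta_k,\beta'_k\sim N(0,\Gamma(x,\omega_k))$. Only finitely many are nonzero. The derivatives of $\chi(t/R)$ are $O(1/R)$, so as $R\to\infty$,
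$$\int_0^1\frac1R\,E\int_0^R\theta^{(\alpha)}\theta^{(\alpha)T}dt\,dx\longrightarrow(1-\eta)\mathcal S(\Gamma)\prec S.\tag{17}$$

If $\vartheta$ is observed in white noise of covariance $\Sigma(x)/(1+\eta)$, the posterior variance of $e^T\vartheta(t)$ is
$$\frac2R\sum_kb\big(\Gamma(x,\omega_k),\Sigma(x)/(1+\eta)\big)$$
for every $t$. The observation $\mathcal W$ with drift $\theta$ and the same noise is less informative. Also $b(\Gamma,\Sigma/(1+\eta))\ge b(\Gamma,\Sigma)/(1+\eta)$. Regarding $e^T\theta$ as an element of $L^2[0,R]$, we obtain
$$\liminf_{R\to\infty}\int_0^1\frac1R\operatorname{mmse}(e^T\theta\mid\mathcal W)\,dx\ge\frac{1-\eta}{1+\eta}\,\mathcal B(\Gamma).\tag{18}$$

Fix $R$ large, and approximate the coefficients in $L^2$ by variables taking finitely many values. By $(*)$ and Fatou's lemma, we can keep the integral in (18) above its bound minus $\eta$. We can also keep the left side of (17) below $S$.

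Now divide $[0,1]$ into cells $[x_c,x_c+Rh)$. Discard the boundedly many cells that are not contained in one of the chosen intervals. On each remaining cell use the perturbation $h^\alpha\theta_c((x-x_c)/h)$, with the $\theta_c$ drawn independently from the corresponding finite priors.

By Lemma 5.3, all the resulting laws eventually lie in $\mathcal U(M,\delta)$, for an $M$ that does not depend on $\delta$. By the law of large numbers, $\int\Delta_P\Delta_P^T\preceq S+\delta I_2$ with prior probability tending to one.

Under this prior $|m-m_0|=O(h^\alpha)$, so estimators may be clipped to have loss $O(n^{-\gamma})$. The laws outside the class thus contribute $o(n^{-\gamma})$ to the Bayes risk.

The likelihood factors over the cells, and the law of $X$ is fixed. Hence the Bayes risk on a cell is the same as if only that cell were perturbed. Multiplied by $n^\gamma$, the total Bayes risk is
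$$\sum_ch\operatorname{mmse}(e^T\theta_c\mid\text{sample}).$$
This is the integral over $x$ of $R^{-1}\operatorname{mmse}$ for the cell containing $x$. Lemma 5.4 and Fatou's lemma give
$$\liminf_nn^\gamma R_n(M,\delta)\ge\frac{1-\eta}{1+\eta}\{\Phi(S)-\eta\}-\eta .$$
Since $\eta$ is arbitrary, the proof is complete. ∎

### Proof of Theorem 2.4

Formula (6) follows from (12) and (15).

Put $v(x)=v_{\tau(x)}$ and $S_*=L^2\int vv^Td\lambda$. Since $e^T(S-S_*)e=0$, condition (5) is equivalent to $S\succeq S_*$. Note that $\Sigma e=(\sigma_0^2/p_0)v$, and so $v^T\Sigma^{-1}v=p_0/\sigma_0^2$.

Let $F(c)$ be the expression minimized in (13), with $d=\bar d$, and let $c_*$ be its minimizer. For $H\succ0$ put $c(x)=\{v(x)^THv(x)\}^{1/2}$. Then $\operatorname{tr}(HS_*)=L^2\int c(x)^2d\lambda$. By (14), the expression minimized in (4) is at least
$$\operatorname{tr}\{H(S-S_*)\}+\int F(c(x))\,d\lambda .\tag{19}$$
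If $S\succeq S_*$, this is at least $F(c_*)=\Phi_0(L,\bar d)$.

For the reverse bound, take $z$ not parallel to $e$ and put $H=c_*^2ee^T+\eta zz^T$. Then $c(x)=c_*+O(\eta)$.

For $t^\alpha c(x)\le1$, the vector $\ell=e-t^\alpha Hv/c(x)$ is feasible for $D_H$. It has the form
$$\ell=\{1-t^\alpha c(x)\}e+\ell',\qquad v^T\ell'=0,\qquad\ell'=O(\eta).$$
Since $e^T\Sigma\ell'=0$,
$$D_H(x,t)\le(\sigma_0^2/p_0)\{1-t^\alpha c(x)\}_+^2+O(\eta^2).$$
By monotonicity in $t$, this also holds for larger $t$. Moreover $D_H=0$ when $t^\alpha\ge1/c_*$.

For this $H$, the expression in (4) therefore equals (19) up to $O(\eta^2)$. As $F'(c_*)=0$,
$$\Phi(S)\le\Phi_0(L,\bar d)+\eta\,z^T(S-S_*)z+O(\eta^2).$$
Letting $\eta\to0$ gives $\Phi(S)\le\Phi_0(L,\bar d)$.

If $S\succeq S_*$ fails, some $z$ has $z^T(S-S_*)z<0$, and this $z$ is not parallel to $e$. A small $\eta>0$ then gives strict inequality. ∎
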